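# Robustness of Finite-Width Bayesian Neural Networks to Arbitrary Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian Neural Networks (BNNs) have been proposed as a defence against adversarial attacks because their expected loss gradient should vanish in the large-data, overparametrized limit. The existing proof of this cancellation assumes infinite width and data on a subspace. We study the exact posterior of a deep classifier of finite width, trained on $n$ points, with no assumption on the shape of the data beyond separation of the classes. We prove that the expected gradient is $O(\mathrm{polylog}(n)/n)$ at every sufficiently large width. At widths of order $\log^2 n$ and above, it decays throughout a neighbourhood of the data whose radius depends on the margin but not on $n$ or the input dimension. There the BNN resists every attack. We also find the exact decay exponents and the limiting decision boundary. In high dimension, almost every network sampled from a robust posterior is itself vulnerable.

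## 1 Introduction

An accurate neural classifier can often be made to fail by a very small change to its input [1]. The most common attacks find this change by following the gradient of the loss [2]. Carbone et al. [3] argued that Bayesian averaging removes this signal. Their main theorem states that, for an overparametrized BNN in the large-data limit, the posterior mean of the loss gradient is zero almost everywhere on an almost everywhere smooth data manifold.

That statement gives no rate and does not cover finite networks. It also concerns only points on the manifold, while an attacker is free to leave it. Finally, a small gradient may still point towards an adversarial example.

In this paper we address these issues for the cross-entropy loss, which is the loss used in the symmetry argument and the experiments of [3]. The main idea is that posterior logits grow like $\log n$, and that on this scale they concentrate around a single function.

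Our contributions are:

- A proof that the expected gradient vanishes at finite width, for data of any geometry, at a rate that is optimal up to $n^{o(1)}$.
- A finite-sample, dimension-free guarantee against all attacks within a fixed radius.
- Exact asymptotics for the predictions and the gradient at every input, which identify where the BNN is robust and where it is not.
- Examples showing that averaging is essential, and that a vanishing gradient alone does not stop gradient-based attacks.

**Related Work.** The closest result is due to Bortolussi et al. [4], who describe the averaging step of [3] as a conjecture. They prove that the normal component of the expected gradient vanishes for infinitely wide networks when the data manifold is a subspace. Feng et al. [5] found experimentally that BNNs can be attacked once numerical problems in the gradients are removed. PAC-Bayesian bounds for robust majority votes appear in [6].

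For fixed data, wide BNN posteriors converge to Gaussian process posteriors [7, 8]. Recent work treats their large deviations [9] and their sampling at widths polynomial in $n$ [10]. Links between posteriors and minimum-norm classifiers have been obtained by rescaling the labels [11] or the prior of a linear model [12]. We keep the prior and likelihood fixed and let the sample grow.

Several ideas in our proofs come from earlier work:

- Deducing consistency from a lower bound on the evidence goes back to Schwartz [13].
- Layer-by-layer concentration of kernels follows Daniely et al. [14].
- Lemma 4 adapts the convergence of regularised logistic regression to maximum margin [15].
- That a kernel margin permits polylogarithmic width was shown for gradient descent by Ji and Telgarsky [16].

## 2 Bayesian Classifiers and Adversarial Attacks

All inputs, clean or perturbed, lie in $X=\{x\in\mathbb R^d:\|x\|\le R\}$. We consider a network with $H\ge1$ hidden layers of width $m$ and $k\ge2$ outputs:

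$$z^1=\sigma_wW^1x+\sigma_bb^1,\qquad z^{l+1}=\frac{\sigma_w}{\sqrt m}W^{l+1}\phi(z^l)+\sigma_bb^{l+1},\qquad f=z^{H+1}.$$

Here $\sigma_w,\sigma_b>0$, and the usual factor $d^{-1/2}$ is absorbed into $x$. The activation $\phi$ is Lipschitz, non-constant, and $C^1$ outside a finite set. This covers ReLU, leaky ReLU, tanh and sigmoid. Under the prior $\pi$, all weights and biases are independent standard Gaussians. We call $k,H,R,\phi,\sigma_w,\sigma_b$ the *model constants*. They do not include $d$ or $m$.

The data $D=(x_i,y_i)_{i\le n}$ are i.i.d. from a distribution $P$ with support $S\subset X\times\{1,\dots,k\}$. Let $p_c(x)$ be the softmax of $f(x)$, and let $L(x,y)=-\log p_y(x)$. The training loss of a function $g$, and the posterior $\rho$, are

$$\mathcal L(g)=\sum_{i=1}^n\log\Big(1+\sum_{c\ne y_i}e^{g_c(x_i)-g_{y_i}(x_i)}\Big),\qquad d\rho=Z^{-1}e^{-\mathcal L(f)}\,d\pi .$$

The normalising constant $Z$ is the *evidence*. Write $\langle\cdot\rangle$ for the posterior mean. The BNN predicts the class that maximises $\bar p_c(x)=\langle p_c(x)\rangle$. Its expected loss gradient is

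$$G(x,y)=\langle\nabla_xL(x,y)\rangle=\sum_{c\ne y}\big\langle p_c(x)\,(\nabla f_c(x)-\nabla f_y(x))\big\rangle. \tag{1}$$

The Fast Gradient Sign Method (FGSM) of strength $\epsilon$ replaces $x$ by $x+\epsilon\,\mathrm{sgn}\,G(x,y)$.

The infinite-width kernel is $K=K^{H+1}$, where

$$K^1(x,x')=\sigma_b^2+\sigma_w^2\,x\cdot x',\qquad K^{l+1}(x,x')=\sigma_b^2+\sigma_w^2\,\mathbb E[\phi(u^l(x))\phi(u^l(x'))],$$

and $u^l$ is a centred Gaussian field with covariance $K^l$. Let $\mathcal F$ be the Hilbert direct sum of $k$ copies of the reproducing kernel Hilbert space (RKHS) of $K$. Put $\Lambda=\sigma_w(\sigma_w\mathrm{Lip}\,\phi)^H$.

We call $P$ *separable* if some $g\in\mathcal F$ satisfies

$$g_y(x)-g_c(x)\ge1\qquad\text{for all }(x,y)\in S,\ c\ne y. \tag{2}$$

The *maximum-margin function* $h$ is then the unique solution of (2) of least norm.

If $\phi$ is not affine, $P$ is separable as soon as the classes have disjoint supports (Lemma 5). Disjointness is forced whenever continuous class probabilities attain zero loss on $S$, as is assumed in [3]. The supports need not be manifolds.

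## 3 Adversarial robustness of finite-width posteriors

We now state the main result. All proofs are in the supplementary material. In parts (a) and (b), $\mathbb E$ averages over $D$ and an independent test point $(x,y)\sim P$.

**Theorem 1.** *Let $P$ be separable.*

*(a) There are $m_0$ and $C$, depending on $P$ and the model constants, such that for all $m\ge m_0$ and $n\ge5$,*

$$\mathbb E\|G(x,y)\|\le C\,\frac{(\log n)^{H+3}}{n}.$$

*(b) Suppose $\|h\|_{\mathcal F}\le B$, and set $r=1/(\sqrt2\Lambda B)$. For every $\eta\in(0,1)$ there is $N$, depending only on $\eta$, $B$ and the model constants, with the following property. If $n\ge N$, $m\ge N\log^2n$ and $0\le\epsilon\le r$, then*

$$\mathbb E\sup_{x'\in X,\ \|x'-x\|\le\epsilon}\Big(\|G(x',y)\|+1-\bar p_y(x')\Big)\le n^{-1+\epsilon/r+\eta}.$$

*In particular, the probability that any input within distance $\epsilon$ of $x$ is misclassified is at most $2n^{-1+\epsilon/r+\eta}$.*

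*(c) Fix $P$, and let $n\to\infty$ with $m/\log^2n\to\infty$. Almost surely, uniformly over $x\in X$ and all classes,*

$$\bar p_c(x)=n^{\,h_c(x)-\max_jh_j(x)+o(1)},$$

$$G(x,y)=\log n\sum_{c\ne y}\bar p_c(x)\big(\nabla h_c(x)-\nabla h_y(x)+o(1)\big).$$

Part (a) gives the vanishing gradient of [3] however the width and the sample size grow, and even at fixed width. By (2), part (c) gives $\|G\|\le n^{-1+o(1)}$ uniformly on $S$, with no exceptional set.

The proof first bounds the evidence from below, which is enough for (a). It then compares the posterior with kernel logistic regression, which gives (b). Identifying the limit of that regression gives (c). Throughout, $T=\log n$.

**Size of the evidence.** Since $d\rho/d\pi\le Z^{-1}$, an event that is rare enough under the prior remains rare under the posterior.

**Lemma 1.** *Let $n\ge5$, and suppose that $Z\ge e^{-C_0T^2}$ for every $D\in S^n$. There is $C$, depending only on $C_0$ and the model constants, such that*

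$$\mathbb E[1-\bar p_y(x)]\le CT^2/n. \tag{3}$$

*Moreover, for every $D\in S^n$, $x\in X$, unit vector $v$ and class $c$,*

$$\|\partial_vf_c(x)\|_{L^s(\rho)}\le CT^{H+1},\qquad s=T^2. \tag{4}$$

**Lemma 2.** *For each separable $P$ there are $m_0$ and $C_0$ such that the hypothesis of Lemma 1 holds for all $m\ge m_0$ and $n\ge5$.*

The scale $T^2$ arises because margins of size $T$ suffice to fit $n$ points, and the log-density of a Gaussian prior is quadratic.

**Concentration of logits and gradients.** Define the kernel logistic regression estimate

$$\hat f=\arg\min_{g\in\mathcal F}\ \mathcal L(g)+\tfrac12\|g\|_{\mathcal F}^2,$$

and let $\hat p$ be its softmax. A *probe* is a functional $g\mapsto g_c(x)$ or $g\mapsto\partial_vg_c(x)$, with $x\in X$ and $\|v\|=1$. We call the first kind a *value probe*.

**Lemma 3.** *Let $\|h\|_{\mathcal F}\le B$. There are $C_0,\gamma>0$, depending only on $B$ and the model constants, with the following property. For every $\eta\in(0,1)$ there is $N$, depending also on $\eta$, such that for $n\ge N$, $m\ge NT^2$, every $D\in S^n$ and every probe $a$,*

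$$Z\ge e^{-C_0T^2},\qquad \rho\big(|a(f)-a(\hat f)|>\eta T\big)\le e^{-\gamma\eta^2T^2}.$$

The lemma controls one input and one direction at a time. This is enough because an attack on the predictive distribution maximises over inputs *after* the posterior average is taken. No union bound over $X$ is needed, so $d$ does not appear.

**Corollary 1.** *In the setting of Lemma 3, after enlarging $N$, for all $x\in X$ and all classes $c,y$,*

$$n^{-\eta}\le\bar p_c(x)/\hat p_c(x)\le n^\eta, \tag{5}$$

$$\Big\|G(x,y)-\sum_{c\ne y}\bar p_c(x)\big(\nabla\hat f_c(x)-\nabla\hat f_y(x)\big)\Big\|\le\eta T\,(1-\bar p_y(x)). \tag{6}$$

**The large-data limit.** It remains to identify the function around which the posterior concentrates.

**Lemma 4.** *For a fixed separable $P$, almost surely $\hat f/T\to h$ in $\mathcal F$ as $n\to\infty$.*

## 4 Implications and limitations

- **Robustness in the limit is that of $h$.** Fix any norm and radius $\epsilon$. Let $\mu_\epsilon(x,y)$ be the minimum of $h_y-\max_{c\ne y}h_c$ over the corresponding ball around $x$ in $X$. By Theorem 1(c) and Fatou's lemma, almost surely every limit point of the adversarial error lies between $P(\mu_\epsilon<0)$ and $P(\mu_\epsilon\le0)$.

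- **The direction of the gradient survives.** For two classes, $G(x,1)$ aligns with $\nabla(h_2-h_1)(x)$ wherever that vector is nonzero. This is consistent with the observation in [5] that attacks succeed once numerically vanishing gradients are repaired.

- **Exact cancellation on a subspace needs no limit.** Suppose $x$ and the training inputs lie in a linear subspace $V$. Negating $W^1$ on $V^\perp$ preserves the prior and the likelihood, so $G(x,y)\in V$ for all $m$ and $n$. The underlying observation, that these weights keep their prior law, is in [17].

- **Some settings are not covered.** We do not treat regression, overlapping classes, flat priors or approximate inference. The threshold $N$ is not explicit and may be large, and we do not claim that the width $\log^2n$ is necessary. The radius $r$ is small when $\|h\|_{\mathcal F}$ is large.

## 5 Examples

### 5.1 Sharpness of the Exponents

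Take $\phi(t)=t$, $k=2$, $R=2$, and $P$ uniform on $(e_1,1)$ and $(-e_1,2)$. Then $K(x,x')=\Lambda^2x\cdot x'+\text{const}$ and $h(x)=\frac12(e_1\cdot x,-e_1\cdot x)$. With $B=\|h\|_{\mathcal F}=1/(\sqrt2\Lambda)$ we get $r=1$.

At $x'=(1-\epsilon)e_1$, $0\le\epsilon\le1$, part (c) shows that $\bar p_2(x')$ and $\|G(x',1)\|$ both equal $n^{-1+\epsilon+o(1)}$. So the exponents of $n$ in (a) and (b), and the radius $r$, cannot be improved in general.

### 5.2 A Successful Gradient-Based Attack

The next result shows that a vanishing gradient does not make FGSM ineffective, however large the sample. The choice of orthogonal data is suggested by results on non-robust maximum-margin networks [18].

**Proposition 1.** *Take $k=2$, $H=1$, ReLU activation, $\sigma_w=\sigma_b=1$ and $R=2$. Let $d$ be even and sufficiently large. Let $P$ be uniform on $e_1,\dots,e_d$, with half of these points in each class, and let $m/\log^2n\to\infty$. Almost surely, $\|G\|=n^{-1+o(1)}$ on $S$, and yet for all large $n$, FGSM of strength $2/d$ causes a misclassification at every point of $S$.*

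The two classes here are at $\ell_\infty$ distance $1$, so a nearest-neighbour rule resists every strength below $1/2$.

### 5.3 Sampled Networks and Their Bayesian Average

Networks with random weights are known to be vulnerable in high dimension [19]. We show that this persists under the posterior.

**Proposition 2.** *Let $\|h\|_{\mathcal F}\le B$ and $0<\epsilon<R$. There is $N$, depending only on $\epsilon$, $B$ and the model constants, such that the following holds when $n\ge N$ and $m,d\ge N\log^2n$. For every $D\in S^n$, every $x$ with $\|x\|\le R-\epsilon$, and all classes $c\ne y$,*

$$\rho\big(\exists x':\ \|x'-x\|\le\epsilon,\ f_c(x')>f_y(x')\big)\ge1-e^{-\log^2n}.$$

Here $\epsilon$ can be arbitrarily small, while Theorem 1(b) protects the average up to any radius below $r$. The two results apply together, for example, to any separable distribution padded with enough zero coordinates, since padding does not change $\|h\|_{\mathcal F}$.

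## 6 Conclusions

For separated classes, the expected loss gradient of a BNN vanishes at finite width, whatever the geometry of the data. Once the width is large compared with $\log^2 n$, Bayesian averaging also gives a robustness that the sampled networks lack in high dimension. In the limit, the amount of robustness is that of the maximum-margin function of the prior kernel. This suggests judging a prior for adversarial use by that function, and raises the question of what replaces it at smaller widths.

---

# Supplementary background and proofs

## A Background on wide Gaussian networks

The letter $C$ denotes constants that may change from line to line. They depend only on the model constants and $B$, except that in Lemma 1 they depend on $C_0$, and in Lemma 2 and Theorem 1(a) on $P$.

We use Bernstein's inequality for sub-exponential variables and the following standard facts.

- **(F1)** A standard Gaussian matrix with at most $m$ rows and columns has operator norm at most $3\sqrt m$, with probability tending to $1$ as $m\to\infty$ [20].
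- **(F2)** Let $(\xi_j)_{j\le M}$ be a centred Gaussian vector with variances at most $\sigma^2$, and with $\mathbb E(\xi_i-\xi_j)^2\ge s$ for $i\ne j$. Then $\Pr(\max_j\xi_j\le0)\le\exp(-\gamma_0s\log M/\sigma^2)$, for an absolute constant $\gamma_0>0$. This is Sudakov's minoration combined with Gaussian concentration [20].
- **(F3)** The support of a centred Gaussian measure on $C(X)$ is the closure of its RKHS [21].
- **(F4)** If $\phi$ is continuous and not a polynomial, the functions $\phi(w\cdot x+b)$ span a dense subspace of $C(X)$ [22].

**Lemma 5.**

*(i) Every $g$ in the RKHS of $K$ is $C^1$, and $\|\nabla g(x)\|\le\Lambda\|g\|$.*

*(ii) For each $\epsilon>0$ there is $s>0$, independent of $d$, such that $K(x,x)+K(x',x')-2K(x,x')\ge s$ whenever $x,x'\in X$ and $\|x-x'\|\ge\epsilon$.*

*(iii) If $\phi$ is not affine and the classes have disjoint supports, then $P$ is separable.*

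**Proof.** (i) Suppose that $x\mapsto u^l(x)$ is $C^1$ as a map into $L^2$, as it is for $l=1$. Since $\phi$ is Lipschitz, $\phi(u^l(x+tv))$ and $\phi(u^l(x)+t\partial_vu^l(x))$ differ by $o(t)$ in $L^2$. The variable $u^l(x)$ has a density, because $\sigma_b>0$. Dominated convergence therefore gives

$$\partial_v\phi(u^l(x))=\phi'(u^l(x))\,\partial_vu^l(x)\quad\text{in }L^2, \tag{7}$$

and shows that this derivative is continuous in $x$.

So $K^{l+1}$ has the $C^1$ feature map $(\sigma_b,\sigma_w\phi(u^l(x)))$. All feature maps of a kernel are isometric, so $u^{l+1}$ is $C^1$ too. The norm of the derivative is $\sigma_w$ in the first layer, and each further layer multiplies it by at most $\sigma_w\mathrm{Lip}\,\phi$. The reproducing property gives the claim.

(ii) The covariance of $(u^l(x),u^l(x'))$ is $\sigma_b^2\mathbf 1\mathbf 1^\top$ plus a positive semidefinite matrix. Any null vector is thus a multiple of $(1,-1)$. So if $\mathbb E(u^l(x)-u^l(x'))^2>0$, the pair has a positive density on $\mathbb R^2$. As $\phi$ is continuous and non-constant, the same strict inequality then holds in layer $l+1$.

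Hence the expression in (ii) is positive for $x\ne x'$. It is a continuous function of the $2\times2$ Gram matrix of $x,x'$, and compactness gives $s$.

(iii) The fields $u^l$ have continuous versions, by the proof of (i) and Kolmogorov's criterion. Suppose that the closure in $C(X)$ of the RKHS of $K^l$ contains all affine functions, as it does for $l=1$. Let $\nu$ be a finite signed measure on $X$ that annihilates the RKHS of $K^{l+1}$. Then $\iint K^{l+1}d\nu\,d\nu=0$, so $\int\phi(u^l)\,d\nu=0$ almost surely.

By (F3) and continuity, $\int\phi(w\cdot x+b)\,d\nu=0$ for all $w,b$. A Lipschitz polynomial is affine, so (F4) gives $\nu=0$. By Hahn–Banach and induction, the RKHS of $K$ is dense in $C(X)$.

Now take a continuous function equal to $2$ on the support of class $c$ and to $0$ on the other classes. Let $g_c$ approximate it within $1/2$. Then $g$ satisfies (2). ∎

By (i), each probe has a representer in $\mathcal F$. Write $K(a,b)$ for the inner product of the representers of $a$ and $b$. There is $\kappa\ge1$, depending only on the model constants, such that $K(a,a)\le\kappa$ for every probe.

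Let $W$ collect the weights and biases of the hidden layers. At a fixed input the network is almost surely differentiable. Under the prior, given $W$, the variables $a(f)$ are jointly centred Gaussian. Write $K_W(a,b)$ for their covariance.

Extend $K$ and $K_W$ bilinearly to finite combinations $A=\sum_j\beta_ja_j$ of probes, and put $|A|=\sum_j|\beta_j|$. If $|K_W-K|\le\delta$ on all pairs of probes involved, then

$$|K_W(A,A')-K(A,A')|\le\delta\,|A|\,|A'|. \tag{8}$$

**Lemma 6.** *For each $\delta\in(0,1]$ there is $\gamma_\delta>0$, depending only on $\delta$ and the model constants, such that for all probes $a,b$,*

$$\pi\big(|K_W(a,b)-K(a,b)|>\delta\big)\le32H\,e^{-\gamma_\delta m}.$$

**Proof.** Both covariances vanish if the probes belong to different classes. Otherwise, fix $x,v,x',v'$. Given the earlier layers, the vectors

$$\xi_j=\big(z_j^l(x),\ \partial_vz_j^l(x),\ z_j^l(x'),\ \partial_{v'}z_j^l(x')\big)$$

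are i.i.d. $N(0,\hat\Sigma^l)$. The matrix $\hat\Sigma^1$ is deterministic and bounded independently of $d$. The later ones satisfy

$$\hat\Sigma^{l+1}=\sigma_b^2ee^\top+\frac{\sigma_w^2}{m}\sum_{j\le m}\psi(\xi_j)\psi(\xi_j)^\top,$$

where $e=(1,0,1,0)^\top$ and $\psi(t)=(\phi(t_1),\phi'(t_1)t_2,\phi(t_3),\phi'(t_3)t_4)^\top$.

Write the conditional mean of $\hat\Sigma^{l+1}$ as $\Gamma(\hat\Sigma^l)$. Set $\Sigma^1=\hat\Sigma^1$ and $\Sigma^{l+1}=\Gamma(\Sigma^l)$. By (7), $K(a,b)$ and $K_W(a,b)$ are corresponding entries of $\Sigma^{H+1}$ and $\hat\Sigma^{H+1}$.

All these matrices lie in the closed set $\{\Sigma\succeq0:\Sigma_{11},\Sigma_{33}\ge\sigma_b^2\}$. For such $\Sigma$, the map $\psi$ is continuous $N(0,\Sigma)$-almost everywhere, and it has linear growth. By dominated convergence, $\Gamma$ is continuous on this set, hence uniformly continuous on its bounded subsets.

Starting from $\delta_{H+1}=\delta$, we can therefore choose $\delta_H,\dots,\delta_1\in(0,1]$, independently of the probes, such that

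$$\|\hat\Sigma^l-\Sigma^l\|_{\max}\le\delta_l\quad\Longrightarrow\quad\|\Gamma(\hat\Sigma^l)-\Sigma^{l+1}\|_{\max}\le\delta_{l+1}/2.$$

On the left-hand event, the entries of $\psi(\xi_j)\psi(\xi_j)^\top$ have bounded conditional sub-exponential norms. By Bernstein's inequality, each of the 16 entries of $\hat\Sigma^{l+1}$ is within $\delta_{l+1}/2$ of its conditional mean, except with probability $2e^{-\gamma_\delta m}$. Summing over entries and layers proves the lemma. ∎

We also need a lower bound on the conditional evidence. For $c\ne y_i$, put $\Delta_{ic}(g)=g_{y_i}(x_i)-g_c(x_i)$.

Given $W$ and a finite combination $A$ of probes, let $Q$ be the law proportional to $e^{A(f)}\pi(\cdot\mid W)$. Its relative entropy with respect to $\pi(\cdot\mid W)$ is $\frac12K_W(A,A)$. Under $Q$, the variable $\Delta_{ic}(f)$ is Gaussian with mean $K_W(A,\Delta_{ic})$ and unchanged variance. Two applications of Jensen's inequality give

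$$\begin{aligned}-\log\mathbb E_\pi[e^{-\mathcal L(f)}\mid W]&\le\tfrac12K_W(A,A)+\mathbb E_Q\mathcal L(f)\\&\le\tfrac12K_W(A,A)+\sum_i\log\Big(1+\sum_{c\ne y_i}e^{-K_W(A,\Delta_{ic})+\frac12K_W(\Delta_{ic},\Delta_{ic})}\Big).\end{aligned}\tag{9}$$

## B Proofs of the main results

**Proof of Lemma 1.** For fixed weights, let $q=\mathbb E_{(x,y)\sim P}[1-p_y(x)]$. Then $\mathbb E_De^{-\mathcal L(f)}=(1-q)^n$, so

$$\mathbb E_D\,\rho(q>t)\le e^{C_0T^2}\int_{\{q>t\}}(1-q)^nd\pi\le e^{C_0T^2-nt}.$$

With $t=(C_0+1)T^2/n$ we get $\mathbb E_D\langle q\rangle\le t+e^{-T^2}$, which proves (3).

For (4), let $U_l=m^{-1/2}\|\partial_vz^l(x)\|$ and work under the prior. Then $U_1$ has the law of $\sigma_w\chi_m/\sqrt m$. Given the earlier layers, $U_{l+1}$ has the law of $\chi_m/\sqrt m$ times a factor of at most $\sigma_w\mathrm{Lip}(\phi)U_l$. Likewise, $\partial_vf_c(x)$ is conditionally centred Gaussian with standard deviation at most $\sigma_w\mathrm{Lip}(\phi)U_H$.

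For $s\ge2$, Jensen's inequality gives $\|\chi_m/\sqrt m\|_{L^s}\le\|\chi_1\|_{L^s}\le\sqrt s$. Hence $\|\partial_vf_c(x)\|_{L^s(\pi)}\le\Lambda s^{(H+1)/2}$. For $s=T^2$, passing from $\pi$ to $\rho$ costs a factor of at most $Z^{-1/s}\le e^{C_0}$. ∎

**Proof of Lemma 2.** By minimality, $h$ lies in the closed span of the representers of value probes. Approximating $3h$ gives a finite combination $A_1$ of value probes, independent of $D$, whose representer satisfies (2) with $2$ in place of $1$.

The scalar kernel $K_W$ has feature map $(\sigma_b,\sigma_wm^{-1/2}\phi(z^H(x)))$. By (F1), this map is $C$-Lipschitz with probability tending to $1$. Lemma 6, applied on a finite net of $X$, then shows that $K_W\to K$ uniformly on $X\times X$, in probability, as $m\to\infty$.

So for $m\ge m_0$ there is an event of prior probability at least $1/2$ on which, for every $D\in S^n$ and all $i$ and $c\ne y_i$,

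$$K_W(A_1,\Delta_{ic})\ge1,\qquad K_W(A_1,A_1)\le C,\qquad K_W(\Delta_{ic},\Delta_{ic})\le C.$$

On this event, the right side of (9) with $A=TA_1$ is at most $CT^2+nke^{-T+C}\le C'T^2$. Thus $Z\ge\frac12e^{-C'T^2}$. ∎

**Proof of Lemma 3.** In this proof, $C$ does not depend on $\eta$ or on the tolerance $\delta$ introduced below.

*Step 1: bounds on the coefficients.* Let $J=\mathcal L(\hat f)+\frac12\|\hat f\|_{\mathcal F}^2$. By (2), $\mathcal L(Th)\le nke^{-T}=k$. Therefore

$$J\le k+\tfrac12T^2\|h\|_{\mathcal F}^2,\qquad\|\hat f\|_{\mathcal F}\le T\|h\|_{\mathcal F}+\sqrt{2k}. \tag{10}$$

The first-order condition says that $\hat f$ is the representer of

$$A=\sum_i\sum_{c\ne y_i}\hat p_c(x_i)\,\Delta_{ic},$$

which is minus the derivative of $\mathcal L$ at $\hat f$. Since $\Delta_{ic}(h)\ge1$,

$$|A|\le2A(h)=2(\hat f,h)_{\mathcal F}\le CT.$$

Let $h_D$ have least norm subject to the finitely many constraints $\Delta_{ic}(g)\ge1$. Then $\|h_D\|_{\mathcal F}\le B$. By the Karush–Kuhn–Tucker (KKT) conditions, $h_D$ represents a combination $A_0=\sum\beta_{ic}\Delta_{ic}$ with $\beta_{ic}\ge0$ and $\sum\beta_{ic}=\|h_D\|_{\mathcal F}^2$. So $|A_0|\le2B^2$.

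Fix $0<\delta\le\min\{1,1/(8B^2)\}$. Consider the probe $a$ together with the $nk$ value probes at the training inputs. Let $\mathcal E$ be the event that $|K_W-K|\le\delta$ on all pairs of these probes. By Lemma 6,

$$\pi(\mathcal E^c)\le Cn^2e^{-\gamma_\delta m}, \tag{11}$$

which is at most $1/2$ when $N$ is large in terms of $\delta$.

*Step 2: lower bound on $Z$.* Put $t=4\delta|A|+4\kappa$, so that $t\le C(\delta T+1)$. Let $A'=A+tA_0$. On $\mathcal E$ we have $K_W(\Delta_{ic},\Delta_{ic})\le4\kappa$. Since $\delta|A_0|\le1/4$, inequality (8) gives

$$K_W(A',\Delta_{ic})\ge\Delta_{ic}(\hat f)+t-2\delta(|A|+t|A_0|)\ge\Delta_{ic}(\hat f)+2\kappa.$$

So the sum in (9), applied with $A'$, is at most $\mathcal L(\hat f)$. Also

$$K_W(A',A')\le(\|\hat f\|_{\mathcal F}+tB)^2+\delta|A'|^2\le\|\hat f\|_{\mathcal F}^2+C(\delta T^2+T).$$

Integrating over $\mathcal E$, we obtain

$$Z\ge\tfrac12\exp\big(-J-C(\delta T^2+T)\big). \tag{12}$$

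Together with (10), this proves $Z\ge e^{-C_0T^2}$.

*Step 3: a matching upper bound.* The loss $\mathcal L$ is convex in the training logits, and $A(\hat f)=\|\hat f\|_{\mathcal F}^2$. Hence

$$\mathcal L(f)\ge\mathcal L(\hat f)+\|\hat f\|_{\mathcal F}^2-A(f).$$

Let $|\lambda|\le T$. On $\mathcal E$, (8) gives

$$K_W(A+\lambda a,A+\lambda a)\le\|\hat f\|_{\mathcal F}^2+2\lambda a(\hat f)+\kappa\lambda^2+C\delta T^2.$$

Combining these two bounds with the Gaussian moment generating function, we get on $\mathcal E$

$$\mathbb E_\pi\big[e^{-\mathcal L(f)+\lambda(a(f)-a(\hat f))}\mid W\big]\le\exp\big(-J+\tfrac12\kappa\lambda^2+C\delta T^2\big).$$

The term $J$ cancels when we divide by (12). Markov's inequality with $\lambda=\pm\eta T/\kappa$ yields

$$\rho\big(\mathcal E\cap\{|a(f)-a(\hat f)|>\eta T\}\big)\le4\exp\Big(-\frac{\eta^2T^2}{2\kappa}+C(\delta T^2+T)\Big).$$

Choose $\delta$ so that $C\delta\le\eta^2/(8\kappa)$. By (11), $\rho(\mathcal E^c)\le Cn^2e^{(C_0-\gamma_\delta N)T^2}$. For large $N$, the two bounds sum to at most $e^{-\eta^2T^2/(4\kappa)}$. ∎

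**Proof of Corollary 1.** Fix $x$ and a unit vector $v$. Let $\mathcal A$ be the event that, for every class $c$, both $f_c(x)$ and $\partial_vf_c(x)$ are within $\eta T/3$ of their values for $\hat f$. By Lemma 3,

$$\rho(\mathcal A^c)\le2ke^{-\gamma\eta^2T^2/9}.$$

For large $N$, this is smaller than any prescribed power of $1/n$.

On $\mathcal A$, the ratio $p_c(x)/\hat p_c(x)$ lies between $n^{-2\eta/3}$ and $n^{2\eta/3}$. By (10), $|\hat f_c(x)|\le CT$, so $\hat p_c(x)\ge n^{-C}$. The contribution of $\mathcal A^c$ to $\bar p_c(x)$ is therefore at most $\hat p_c(x)$ for large $N$, and (5) follows.

By (1), the component along $v$ of the vector in (6) is

$$\sum_{c\ne y}\big\langle p_c(x)\,\partial_v[(f_c-\hat f_c)-(f_y-\hat f_y)](x)\big\rangle.$$

The event $\mathcal A$ contributes at most $\frac23\eta T(1-\bar p_y(x))$ in absolute value. By Cauchy–Schwarz, (4) and (10), its complement contributes at most $CT^{H+1}\rho(\mathcal A^c)^{1/2}$. Since $1-\bar p_y(x)\ge n^{-C}$ by (5), this is at most $\frac13\eta T(1-\bar p_y(x))$ for large $N$. The threshold $N$ does not depend on $x$ or $v$, so taking the supremum over $v$ proves (6). ∎

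**Proof of Lemma 4.** Work on the almost sure event that the empirical frequency of each set in a countable base of $S$ converges to its probability. Let $g_n=\hat f/T$. By (10), $\limsup\|g_n\|_{\mathcal F}\le\|h\|_{\mathcal F}$.

Let $g$ be the weak limit of a subsequence. The $g_n$ are uniformly Lipschitz by Lemma 5(i), so this subsequence converges uniformly on $X$.

Suppose that $g$ violates (2) at $(x,y)\in S$ for some class $c$. Then there are $\tau\in(0,1)$ and a basic neighbourhood $U$ of $(x,y)$, with constant label $y$, on which $\hat f_y-\hat f_c\le(1-\tau)T$ for all large $n$ in the subsequence. As $S$ is the support, $P(U)>0$. So for these $n$,

$$\mathcal L(\hat f)\ge\tfrac12P(U)\,n\log(1+n^{\tau-1})\ge\tfrac14P(U)\,n^\tau,$$

which contradicts (10).

Thus $g$ satisfies (2) and has norm at most $\|h\|_{\mathcal F}$, so $g=h$. Hence $g_n\to h$ weakly. The bound on the norms makes the convergence strong. ∎

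**Proof of Theorem 1.**

(a) Lemma 2 allows us to use Lemma 1. For a unit vector $v$ we have $|\partial_vL|\le(1-p_y)\sum_c|\partial_vf_c|$. Hölder's inequality with $s=T^2$, together with (4), gives

$$|v\cdot G(x,y)|\le CT^{H+1}(1-\bar p_y(x))^{1-1/s}.$$

Take the supremum over $v$, and then the expectation. By Jensen's inequality and (3), the result is at most $CT^{H+3}n^{-1+1/s}$. Finally, $n^{1/s}=e^{1/T}\le e$.

(b) Let $x'\in X$ and $\|x'-x\|\le\epsilon\le r$. By Lemma 5(i) and (10), each difference $\hat f_c-\hat f_y$ changes between $x$ and $x'$ by at most

$$\sqrt2\Lambda\epsilon\|\hat f\|_{\mathcal F}\le T\epsilon/r+C.$$

We have $1-\hat p_y=\omega/(1+\omega)$, where $\omega=\sum_{c\ne y}e^{\hat f_c-\hat f_y}$. This ratio is increasing in $\omega$, and multiplying $\omega$ by $M\ge1$ multiplies it by at most $M$. Therefore

$$1-\hat p_y(x')\le Cn^{\epsilon/r}(1-\hat p_y(x)).$$

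Apply Corollary 1 with $\eta/3$. Using (6) and (10) first, and then (5) at both $x'$ and $x$,

$$\|G(x',y)\|+1-\bar p_y(x')\le CT(1-\bar p_y(x'))\le CT\,n^{\epsilon/r+2\eta/3}(1-\bar p_y(x)).$$

The right side does not involve $x'$. By Lemma 3 and (3), its expectation is at most $CT^3n^{-1+\epsilon/r+2\eta/3}$, which gives the stated bound for large $N$.

A misclassification at $x'$, or a tie, implies $1-\bar p_y(x')\ge1/2$. Markov's inequality gives the last claim.

(c) By Lemmas 4 and 5(i), almost surely $\hat f/T\to h$ and $\nabla\hat f/T\to\nabla h$, uniformly on $X$. Also, $\hat p_c$ is within a factor $k$ of $\exp(\hat f_c-\max_j\hat f_j)$. Since $m/T^2\to\infty$, Corollary 1 applies for each fixed $\eta$ and all large $n$. Both formulas now follow from (5) and (6). ∎

**Proof of Proposition 1.** By the arc-cosine formula [23], $K(e_j,x)=\Psi(e_j\cdot x,\|x\|^2)$, where

$$\Psi(t,u)=1+\frac{\sqrt{2(1+u)}}{2\pi}\big(\sin\theta+(\pi-\theta)\cos\theta\big),\qquad\cos\theta=\frac{1+t}{\sqrt{2(1+u)}}.$$

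(In this proof, $\pi$ is the usual constant.) We have $\partial_t\Psi=(\pi-\theta)/(2\pi)$. Hence

$$\partial_t\Psi(0,1)=\frac13,\qquad\beta:=\Psi(1,1)-\Psi(0,1)=\frac23-\frac{\sqrt3}{2\pi}>0.$$

Let $s_j=1$ if $e_j$ has class $1$, and $s_j=-1$ otherwise. Put $g=\beta^{-1}\sum_js_jK(e_j,\cdot)$. Since $\sum_js_j=0$, we have $g(e_j)=s_j$. All constraints are active with positive multipliers, so the KKT conditions give $h=(g/2,-g/2)$.

By symmetry, it suffices to attack a point $e_i$ of class $1$. Let $j\ne i$. For $l\ne j$, the $C^1$ function $t\mapsto K(e_l,e_i+te_j)$ is even. Hence $\partial_jg(e_i)=s_j/(3\beta)$. Theorem 1(c) gives

$$G(e_i,1)=n^{-1+o(1)}\big(-\nabla g(e_i)+o(1)\big),$$

which proves the first claim.

Let $\epsilon=2/d$. For large $n$, the FGSM output $x'$ has $j$-th coordinate $-\epsilon s_j$ for each $j\ne i$, and $i$-th coordinate in $\{1-\epsilon,1,1+\epsilon\}$. With $u=\|x'\|^2$,

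$$\beta g(x')=K(e_i,x')-\Psi(-\epsilon,u)-\frac d2\big(\Psi(\epsilon,u)-\Psi(-\epsilon,u)\big).$$

As $d\to\infty$, we have $u\to1$. In each of the three cases, the right side tends to $\beta-\frac23=-\frac{\sqrt3}{2\pi}$. So $g(x')<0$ for every sufficiently large fixed $d$. By Theorem 1(c), $\bar p_1(x')\to0$ as $n\to\infty$. ∎

**Proof of Proposition 2.** By a volume comparison, the ball of radius $\epsilon$ around $x$ contains at least $2^d$ points at mutual distance at least $\epsilon/2$. Let $\theta>0$ be a constant to be chosen. For $N$ large in terms of $\theta$, we can select $M=\lceil e^{\theta T^2}\rceil$ of these points, say $x'_1,\dots,x'_M$.

Take $s\in(0,1]$ from Lemma 5(ii), for the distance $\epsilon/2$. Let $\mathcal E$ be the event that $|K_W-K|\le s/8$ on all pairs of selected points. By Lemma 6, $\pi(\mathcal E^c)\le CM^2e^{-\gamma_{s/8}m}$.

Put $\xi_j=f_c(x'_j)-f_y(x'_j)$. Under the prior, given $W\in\mathcal E$, these variables are jointly centred Gaussian. Their variances are at most $4\kappa$, and $\mathbb E(\xi_i-\xi_j)^2\ge2(s-s/2)=s$ for $i\ne j$. By (F2) and the evidence bound of Lemma 3,

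$$\rho\big(\max_j\xi_j\le0\big)\le e^{C_0T^2}\Big(e^{-\gamma_0s\theta T^2/(4\kappa)}+CM^2e^{-\gamma_{s/8}NT^2}\Big).$$

Choose $\theta$ so that $\gamma_0s\theta/(4\kappa)\ge C_0+2$, and then take $N$ large. The right side is then at most $e^{-T^2}$. ∎
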